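\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax testing in a statistical inverse problem\\ with unknown decreasing singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of testing $\theta=\theta^0$ in the Gaussian sequence model $y_k=b_k\theta_k+\epsilon\,\xi_k$, $k\geq1$. The singular vectors of the operator are known, but its singular values $b_k$ are only known to be positive and nonincreasing, and there is no second sample. A test must keep its level for all such sequences. Alternatives are separated from the signals that a change of operator makes indistinguishable from $\theta^0$. For every $\theta^0\in\ell^2$, every $b$ and every ellipsoid with semi-axes decreasing to zero, we determine the minimax separation radius up to logarithmic factors. The upper bound is attained by one test that depends neither on $b$ nor on the ellipsoid.

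For Sobolev smoothness $s$ and $b_k\sim Bk^{-t}$, $t>0$, there is a phase transition at $s=4t+1$. If $s<4t+1$ then, for every $\theta^0$ in the Sobolev space, the radius is asymptotically the same as for a known operator, constant included. The optimal test is tuned with $(s,B,t)$, but its level does not rely on these values. The threshold cannot be improved. If $s>4t+1$ and $|\theta^0_k|\asymp k^{-u-1/2}$ with $0<u<s+t$, the radius is polynomially larger, and its exact order is $(\epsilon^2\ln\frac1\epsilon)^{(s+1)/(2s+2t+3)}(\ln\frac1\epsilon)^{-2}$.
\end{abstract}

\section{Introduction}

We observe the Gaussian sequence model (GSM)
\begin{equation}
y_k=b_k\theta_k+\epsilon\,\xi_k,\qquad k\in\mathbb{N}=\{1,2,\ldots\}.
\label{eq:gsm}
\end{equation}
Here $\theta\in\ell^2$ is the signal, $b$ is a positive nonincreasing sequence, the $\xi_k$ are independent standard Gaussian variables and the noise level $\epsilon>0$ is known. We write $\PP_{\theta,b}$ for the law of $y$. Products and quotients of sequences are taken coordinatewise.

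The GSM arises when a function is observed in white noise through a compact operator and the data are expanded on the singular vectors. The $b_k$ are then the singular values. In circular deconvolution with a symmetric kernel, for instance, the singular vectors are trigonometric whatever the kernel is. Monotonicity of $b$ then says that the instrument damps high frequencies at least as much as low ones.

Minimax testing in the GSM is well understood when $b$ is known. Non-asymptotic rates are given in \cite{Baraud,LLM} and sharp constants in \cite{Ermakov,ISS}. Three kinds of uncertainty on the operator have been considered. In \cite{Kroll,MS17,SJ}, a second sample gives a noisy version of $b$. In \cite{BMP}, for density deconvolution, the operator is known up to one real parameter. Finally, Marteau and Sapatinas \cite{MS25} let $b$ belong to a finite dictionary, in a finite-dimensional model. They show that $b\theta$ must then be separated from $\tilde b\theta^0$ for every member $\tilde b$ of the dictionary. They obtain upper and lower bounds for two members and an upper bound for larger dictionaries.

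We take the point of view of \cite{MS25} and apply it to the largest dictionary that the model allows,
\[
\cB=\{\tilde b:\ \tilde b_1\geq\tilde b_2\geq\cdots>0\}.
\]
Given $\theta^0\in\ell^2$, we test $H_0:\theta=\theta^0$. When the true sequence is $b$, the signal $b^{-1}\tilde b\theta^0$ produces exactly the null law $\PP_{\theta^0,\tilde b}$, so it cannot be detected. We therefore measure separation by the distance to these signals,
\begin{equation}
d_b(\theta)=\inf_{\tilde b\in\cB}\|\theta-b^{-1}\tilde b\theta^0\|\ \leq\ \|\theta-\theta^0\|.
\label{eq:dist}
\end{equation}
(In \cite{MS25} the difference $b\theta-\tilde b\theta^0$ is divided by $\tilde b$ rather than by $b$. The two choices agree up to constants when $\tilde b\asymp b$.) Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$, and a smoothness class $\cF\subset\ell^2$. A test $\Delta=\Delta(y)\in\{0,1\}$ rejects $H_0$ when $\Delta=1$.
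\begin{itemize}
\item We call $\Delta$ a \emph{blind $\alpha$-level test} if its Type I error probability satisfies
\[
\sup_{\tilde b\in\cB}\PP_{\theta^0,\tilde b}(\Delta=1)\leq\alpha.
\]
\item We say that $\Delta$ \emph{attains the radius $\rho$} at $b$ if its Type II error probability satisfies
\[
\PP_{\theta,b}(\Delta=0)\leq\beta\quad\text{for all }\theta\in\cF\text{ with }d_b(\theta)\geq\rho.
\]
\end{itemize}
The minimax separation radius $\rho_\star=\rho_\star(\epsilon,\theta^0,b,\cF)$ is the infimum of the radii attained at $b$ by blind $\alpha$-level tests.

The question is how much is lost, beyond the undetectable signals, by not knowing the singular values. We give three answers.
\begin{enumerate}
\item Over an ellipsoid, and for arbitrary $\theta^0$ and $b$, $\rho_\star^2$ equals $r^2+\Gamma$ up to logarithmic factors. Here $r$ is the radius for a known operator and $\Gamma$ is a weighted count of intervals. One test attains this bound for all $b$ and all ellipsoids with decreasing semi-axes (Theorems \ref{th:upper} and \ref{th:lower}).
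\item Let $b_k\sim Bk^{-t}$ with $t>0$, and let $\cF$ be the Sobolev ball of smoothness $s$ centered at a $\theta^0$ of finite Sobolev norm. If $s<4t+1$, nothing is lost asymptotically: $\rho_\star$ has the sharp constant of \cite{ISS} (Theorem \ref{th:sharp}).
\item If $|\theta^0_k|\asymp k^{-u-1/2}$ with $u\neq s+t$, we find the exact order of $\rho_\star$ for all $s,t>0$. It is polynomially larger than $r$ when $s>4t+1$ and $u<s+t$ (Theorem \ref{th:exact}).
\end{enumerate}

The null hypothesis says that $\EE y/\theta^0$ is nonnegative and nonincreasing, so our problem is related to the testing of convex hypotheses. Testing monotonicity of a H\"older function, or membership of an orthant, is as hard as estimation up to logarithms \cite{JN,BCG}. On the other hand, a composite null of small entropy does not change the rate of testing \cite{GP,BN}. The transition at $s=4t+1$ comes from the competition of these two effects at different frequencies.

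We use several classical devices. Moment matching and unbiased estimation of polynomials come from \cite{LNS,JN,CL}, and extrapolation with Chebyshev polynomials is used in a similar way in \cite{WY}. Comparisons of adjacent local means appear in \cite{BHL}, and multiscale confidence sets for monotone functions in \cite{Dumbgen}. The cube-root count in Lemma \ref{lem:count} is familiar from isotonic regression \cite{Zhang}.

Section \ref{s:general} contains the general bounds and Section \ref{s:mild} treats mildly ill-posed problems. All proofs are in Section \ref{s:proofs}.

\section{Minimax bounds for an arbitrary null hypothesis}
\label{s:general}

\subsection{The price of the unknown operator}

Let $a$ be a positive nonincreasing sequence tending to $0$. Set $\|\theta\|_a^2=\sum_k\theta_k^2/a_k^2$ and $\cE=\{\theta:\|\theta\|_a\leq1\}$.

\medskip\noindent
\textbf{Assumption A1.} \textit{We have $\frac12\cE\subset\cF\subset2\cE$ and $\epsilon\leq a_1b_1$.}
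\medskip

This covers $\cF=\cE$, and also $\cF=\theta^0+\cE$ when $\|\theta^0\|_a\leq1/2$. Define
\[
\rho_k^2=\epsilon^2\Big(\sum_{j\leq k}b_j^{-4}\Big)^{1/2},\qquad D=\max\{k:\rho_k\leq a_k\},\qquad \ell_D=\ln(eD),
\]
and
\[
r=\max_k\min(\rho_k,a_k)=\max(\rho_D,a_{D+1}).
\]
The quantity $r$ is the usual separation radius when $b$ is known (see \cite{Baraud,LLM}).

Let $\cG$ be the cone of nonnegative nonincreasing sequences, and let $\cG_m$ consist of those that vanish after the index $m$. Intervals are intervals of integers, and $\|x\|_I^2=\sum_{k\in I}x_k^2$. For $g\in\cG$ and a finite interval $I$, put
\[
V_I(g)=\min_{c\in\mathbb{R}}\|(g-c)\theta^0\|_I^2.
\]
The minimum is attained at the mean $\bar g_I$ of $g$ on $I$ with weights $(\theta^0_k)^2$. If $\theta^0$ vanishes on $I$, we set $\bar g_I=g_{\min I}$. We say that $I$ is \emph{visible} for $g$ if $V_I(g)\geq\epsilon^2$, that is, if the decrease of $g$ on $I$ reaches the noise level. The price of the unknown operator is
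\begin{equation}
\Gamma=\sup\ \epsilon^2\sum_{j}b_{\min I_j}^{-2}.
\label{eq:Gamma}
\end{equation}
The supremum is over all $g\in\cG_D$ with $\|b^{-1}g\theta^0\|_a\leq1$ and all families, possibly empty, of disjoint intervals $I_j\subset[1,D]$ that are visible for $g$.

\subsection{Upper and lower bounds}

Given $g\in\cG_m$, we cut $[1,m]$ into \emph{pieces} from left to right. Each piece is the longest subinterval that starts at the first free index and is not visible for $g$. Singletons are never visible, so this defines a partition $\cP(g)$. The union of two consecutive pieces is visible. Let $\bar g\in\cG_m$ be equal to $\bar g_I$ on each piece $I$, and let $n_J(g)$ be the number of pieces that meet an interval $J$.

Let $\cJ_m=\{[k,m]:1\leq k\leq m\}$. For $J\in\cJ_m$, set
\[
t_{\alpha,J}=2\sqrt{|J|\ln(4m^3/\alpha)}+4\ln(4m^3/\alpha).
\]
We say that $g\in\cG_m$ \emph{explains} $y$ up to $m$ if
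\begin{align}
\|y-\bar g\theta^0\|_J^2&<\epsilon^2\big(|J|+2n_J(g)+t_{\alpha,J}\big)&&\text{for all }J\in\cJ_m,\label{eq:fit}\\
\tfrac12\|g\theta^0\|_J^2&<\|y\|_J^2-\epsilon^2\big(|J|-t_{\alpha,J}\big)&&\text{for all }J\in\cJ_m.\label{eq:energy}
\end{align}
The test $\Delta^{(1)}_\alpha$ rejects if, for some $m$, no $g\in\cG_m$ explains $y$ up to $m$. Like the minimum test of \cite{MS25}, it rejects only when all candidate operators fail. Each candidate is replaced by a step function, which limits its ability to fit the noise. Condition \eqref{eq:energy} prevents a candidate from claiming more steps than the energy of the data supports. The test depends only on $\theta^0$, $\epsilon$ and $\alpha$.

\begin{theorem}
\label{th:upper}
For every $\theta^0\in\ell^2$ and $\epsilon>0$, $\Delta^{(1)}_\alpha$ is a blind $\alpha$-level test. There is a constant $C_{\alpha,\beta}$ such that, for all $b\in\cB$, $a$ and $\cF$ satisfying Assumption A1, it attains at $b$ the radius $\rho$ given by
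\[
\rho^2=C_{\alpha,\beta}\,\ell_D^2\,(r^2+\Gamma).
\]
\end{theorem}

No blind test does much better, even if it is designed for the particular $b$ and $\cF$.

\begin{theorem}
\label{th:lower}
There is a constant $c_{\alpha,\beta}>0$ such that, for every $\theta^0\in\ell^2$ and $b\in\cB$, under Assumption A1,
\[
\rho_\star^2\geq c_{\alpha,\beta}\,(r^2+\ell_D^{-4}\,\Gamma).
\]
\end{theorem}

Thus, up to powers of $\ell_D$, the unknown operator has a cost exactly when $\Gamma$ exceeds $r^2$. If $\theta^0=0$, then $\Gamma=0$. If $b_k\asymp e^{-tk}$ with $t>0$, then $\Gamma\leq\epsilon^2\sum_{k\leq D}b_k^{-2}=O(r^2)$ for every $\theta^0$. We now turn to polynomial decay, where either term can dominate.

\section{The mildly ill-posed case}
\label{s:mild}

\noindent
\textbf{Assumption A2.} \textit{We have $a_k=k^{-s}$ and $b_k\asymp k^{-t}$ for some $s,t>0$.}
\medskip

In this section $\theta^0$ and $b$ are fixed, $\epsilon\to0$ and $\lambda=\ln(1/\epsilon)$. Constants in $\lesssim$ and $\asymp$ may depend on $\theta^0,b,s,t,\alpha,\beta$. Under Assumption A2,
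\[
D\asymp\epsilon^{-4/(4s+4t+1)},\qquad r^2\asymp\epsilon^2D^{2t+1/2}\asymp D^{-2s}\asymp\epsilon^{8s/(4s+4t+1)}.
\]

\begin{proposition}
\label{prop:Gamma}
Under Assumption A2, for every $\theta^0\in\ell^2$,
\[
\Gamma\lesssim\lambda^3\big(\epsilon^{4(s+1)/(2s+2t+3)}+D^{-1/3}r^2\big).
\]
\end{proposition}

The first exponent compares with that of $r^2$ as follows:
\begin{equation}
\frac{4(s+1)}{2s+2t+3}>\frac{8s}{4s+4t+1}\quad\Longleftrightarrow\quad s<4t+1.
\label{eq:elbow}
\end{equation}

\subsection{The regime without loss}

Suppose that $b_k\sim Bk^{-t}$ as $k\to\infty$, with $B>0$. Let $z_p$ be the $p$-quantile of the standard Gaussian distribution function $\Phi$, and put $z=z_{1-\alpha}+z_{1-\beta}>0$. Define
\begin{equation}
m=\bigg\lfloor\Big(\frac{B^4(2s+4t+1)(4s+4t+1)}{(4t+1)\,z^2\epsilon^4}\Big)^{1/(4s+4t+1)}\bigg\rfloor,
\qquad R_\epsilon^2=\frac{4s+4t+1}{4t+1}\,m^{-2s}.
\label{eq:R}
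\end{equation}
When $b_k=Bk^{-t}$ is known, $R_\epsilon$ is the sharp separation radius in $\|\theta-\theta^0\|$ over $\theta^0+\cE$ \cite[Theorems 4.1 and 4.2]{ISS}.

Let $m_0=\lfloor\sqrt m\rfloor$. Set $\phi_k=1$ for $k\leq m_0$ and $\phi_k=(1-(k/m)^{2s})_+$ for $k>m_0$, and let
\[
w_k=B^{-2}\phi_k\max(k,m_0)^{2t},\qquad v=\epsilon^2\Big(2\sum_kw_k^2\Big)^{1/2}.
\]
For $g\in\cG_m$, put
\[
T(g)=\sum_{k\leq m}w_k\big((y_k-\bar g_k\theta^0_k)^2-\epsilon^2\big),\qquad
\Lambda_w(g)=\epsilon^2\sum_{I\in\cP(g)}\max_{k\in I}w_k.
\]
Given $\eta\in(0,1)$, the test $\Delta^{(2)}_{\alpha,\eta}$ accepts if and only if some $g\in\cG_m$ satisfies both \eqref{eq:energy} and
\begin{equation}
T(g)<(z_{1-\alpha}+\eta)\,v+2\Lambda_w(g).
\label{eq:test2}
\end{equation}

\begin{theorem}
\label{th:sharp}
Let $a_k=k^{-s}$ and let $b\in\cB$ satisfy $b_k\sim Bk^{-t}$, with $t>0$ and $0<s<4t+1$. Let $\theta^0$ be any sequence with $\|\theta^0\|_a<\infty$, and let $\cF=\theta^0+\cE$. Then
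\[
\lim_{\epsilon\to0}\rho_\star/R_\epsilon=1.
\]
More precisely, for each $c>1$ there is an $\eta$ such that, for small $\epsilon$, $\Delta^{(2)}_{\alpha,\eta}$ is a blind $\alpha$-level test and attains the radius $cR_\epsilon$ at $b$.
\end{theorem}

The test depends on $b$ only through $(B,t)$. It keeps its level when these values are wrong, and also when the true singular values do not decay polynomially.

\subsection{Exact rates and the regime with a loss}

The next result shows that the condition $s<4t+1$ marks a true transition.

\begin{theorem}
\label{th:exact}
Let Assumptions A1 and A2 hold. Suppose that $|\theta^0_k|\asymp k^{-u-1/2}$ for all $k\geq1$, where $u>0$ and $u\neq s+t$. Put $\gamma=\max(u,s+t)$. Then, as $\epsilon\to0$,
\[
\rho_\star^2\asymp\epsilon^{8s/(4s+4t+1)}+\lambda^{-4}\,(\epsilon^2\lambda)^{(2\gamma-2t+2)/(2\gamma+3)}.
\]
This order is attained by a blind $\alpha$-level test that depends on $b$ only through $t$. In particular, if $u<s+t$,
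\[
\rho_\star\asymp
\begin{cases}
\epsilon^{4s/(4s+4t+1)}&\text{if }s\leq4t+1,\\[2pt]
\lambda^{-2}\,(\epsilon^2\lambda)^{(s+1)/(2s+2t+3)}&\text{if }s>4t+1.
\end{cases}
\]
\end{theorem}

The test is constructed in Section \ref{s:proof-exact}. It applies Chebyshev polynomials to differences of adjacent local means, and a monotone pilot estimate selects the range and degree of each polynomial.

If $s<u<s+t$ and $\|\theta^0\|_a\leq1/2$, Theorem \ref{th:exact} applies to $\cF=\theta^0+\cE$. Hence the conclusion of Theorem \ref{th:sharp} fails for such nulls, by a power of $\epsilon$, whenever $s>4t+1$.

\subsection{Discussion}

The transition has a simple explanation. On the frequencies $[K,2K)$, the image of a signal in $\cE$ has energy at most of order $E_K=\epsilon^{-2}K^{-2s-2t}$, in units of $\epsilon^2$. With this energy, a monotone sequence can have about $\min(K,E_K^{1/3})$ visible intervals there. At the usual testing frequency $D$ this number is $D^{1/6}$, far below the fluctuations $D^{1/2}$ of a chi-square statistic. The loss comes from the much lower frequency $K=\epsilon^{-2/(2s+2t+3)}$. There the operator can still vary visibly between neighboring coordinates, at a total cost of about $\epsilon^2K^{2t+1}$.

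This cost is the rate for estimating a signal of smoothness $s+1$ with a known operator. By Theorem \ref{th:upper} and Proposition \ref{prop:Gamma}, no fixed $\theta^0$ is worse, up to logarithms. So under Assumptions A1 and A2, blind testing in the distance $d_b$ is always polynomially faster than estimation over $\cE$ with a known operator, whose squared rate is $\epsilon^{4s/(2s+2t+1)}$.

Some questions remain. We do not know the best powers of $\ell_D$ in Theorems \ref{th:upper} and \ref{th:lower}, nor the sharp constant when $s\geq4t+1$. The tests $\Delta^{(1)}_\alpha$ and $\Delta^{(2)}_{\alpha,\eta}$ involve a search over monotone sequences, and we make no claim about their computational cost. Finally, our lower bounds concern the full class $\cB$, and a prescribed smaller dictionary may be easier.

\section{Proofs and technical results}
\label{s:proofs}

\subsection{Preliminary results}

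We write $\mu=b\theta$. For $g\in\cG$ and $\eta>0$, the sequence $g+\eta b$ lies in $\cB$. Letting $\eta\to0$ shows two things. The infimum in \eqref{eq:dist} may be taken over $\cG$. Also, a blind $\alpha$-level test has level $\alpha$ under $\PP_{\theta^0,g}$ for all $g\in\cG$, by continuity in total variation. The tests defined above are measurable, because for fixed $m$ their acceptance regions are unions of open sets.

Let $Z$ be chi-square with $d$ degrees of freedom and noncentrality $\nu$. By \cite[Lemma 8.1]{Birge}, each of the events $\{Z\geq d+\nu+2\sqrt{(d+2\nu)x}+2x\}$ and $\{Z\leq d+\nu-2\sqrt{(d+2\nu)x}\}$ has probability at most $e^{-x}$. Hence each of the inequalities
\begin{equation}
d+\nu/2-(2\sqrt{dx}+4x)<Z<d+2\nu+(2\sqrt{dx}+4x)
\label{eq:chi}
\end{equation}
fails with probability at most $e^{-x}$.

A nondecreasing sequence $0=p_0\leq p_1\leq\dots\leq p_m$ is the nonnegative combination $\sum_k(p_k-p_{k-1})\one_{[k,m]}$. Summation by parts and the Cauchy--Schwarz inequality give
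\[
\sum_k(p_k-p_{k-1})\sqrt{m-k+1}\leq\sum_k\frac{p_k}{\sqrt{m-k+1}}\leq\|p\|\sqrt{\ln(em)}.
\]
Since $p_m\leq\|p\|$, it follows that
\begin{equation}
\sum_{k\leq m}(p_k-p_{k-1})\,t_{\alpha,[k,m]}\leq C_\alpha\ln(em)\,\|p\|.
\label{eq:abel}
\end{equation}

\begin{lemma}
\label{lem:noise}
Fix $\theta$, $m$, $\delta\in(0,1/2)$ and any weights $w_k\geq0$. With $\PP_{\theta,b}$-probability at least $1-2\delta$, the following hold.
\begin{enumerate}
\item[(i)] $\|\xi\|_J^2\geq|J|-t_{\delta,J}$ for all $J\in\cJ_m$.
\item[(ii)] Every $g\in\cG_m$ satisfying \eqref{eq:energy} has
$\|b^{-1}g\theta^0\|_a^2\leq4\|\theta\|_a^2+C_{\alpha,\delta}\ln(em)\,\rho_m^2/a_m^2$.
\item[(iii)] For every interval $I\subset[1,m]$, every $c\in\mathbb{R}$ and every $\eta>0$, the sequence $x=\mu-c\theta^0$ satisfies
\[
2\epsilon\Big|\sum_{k\in I}w_k\xi_kx_k\Big|\leq\eta\sum_{k\in I}w_kx_k^2+2\eta^{-1}\epsilon^2\ln(m^2/\delta)\max_{k\in I}w_k.
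\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:chi}, with probability at least $1-\delta$ we have (i) together with $\|y\|_J^2\leq2\|\mu\|_J^2+\epsilon^2(|J|+t_{\delta,J})$ for all $J\in\cJ_m$. Then \eqref{eq:energy} gives
\[
\|g\theta^0\|_J^2\leq4\|\mu\|_J^2+2\epsilon^2(t_{\alpha,J}+t_{\delta,J}).
\]
Sum these inequalities against the increments of $p=(ab)^{-2}$ on $[1,m]$. Since $\epsilon^2\|p\|\leq\rho_m^2/a_m^2$, (ii) follows from \eqref{eq:abel}.

For each $I$, project $\xi$ on the span of $w\mu\one_I$ and $w\theta^0\one_I$. The squared norm of the projection is chi-square with at most two degrees of freedom. So it exceeds $2\ln(m^2/\delta)$ with probability at most $\delta/m^2$. A union bound, the Cauchy--Schwarz inequality and $2xy\leq\eta x^2+y^2/\eta$ give (iii).
\end{proof}

For $g\in\cG_m$ we write $\Lambda(g)=\epsilon^2\sum_{I\in\cP(g)}b_{\max I}^{-2}$.

\subsection{Proof of Theorem \ref{th:upper}}

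\emph{Type I error.} Under $\PP_{\theta^0,\tilde b}$, take $g=\tilde b\one_{[1,m]}$. No piece is visible, so $\|(g-\bar g)\theta^0\|_J^2\leq\epsilon^2n_J(g)$. By \eqref{eq:chi}, each of the $2m$ inequalities in \eqref{eq:fit} and \eqref{eq:energy} fails with probability at most $\alpha/(4m^3)$. The rejection probability is therefore at most $\sum_m\alpha/(2m^2)<\alpha$.

\emph{Type II error.} Let $\theta\in\cF$. We work on the event of Lemma \ref{lem:noise} with $m=D$, $\delta=\beta/2$ and $w\equiv1$. Constants depend only on $\alpha$ and $\beta$. Suppose that the test accepts, and let $g\in\cG_D$ explain $y$ up to $D$. Expand the left side of \eqref{eq:fit}. Use (i), and use (iii) with $\eta=1/2$ on the intersection of $J$ with each piece. We obtain
\[
\|\mu-\bar g\theta^0\|_J^2\leq C\epsilon^2\big(\ell_D\,n_J(g)+t_{\alpha,J}+t_{\delta,J}\big),\qquad J\in\cJ_D.
\]
Sum these inequalities against the increments of $p=b^{-2}$. We have $\epsilon^2\sum_k(p_k-p_{k-1})n_{[k,D]}(g)=\Lambda(g)$ and $\sum_{k>D}\theta_k^2\leq4a_{D+1}^2$. With \eqref{eq:abel}, this gives
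\begin{equation}
d_b(\theta)^2\leq\|\theta-b^{-1}\bar g\theta^0\|^2\leq C\ell_D\big(\Lambda(g)+r^2\big).
\label{eq:up1}
\end{equation}

By (ii) and $\rho_D\leq a_D$, we have $\|b^{-1}g\theta^0\|_a^2\leq N$ for a positive integer $N\leq C\ell_D$. Group the pieces from the left into batches of $2N$, the last batch being possibly incomplete. The map $I\mapsto V_I(g)$ is superadditive, so every complete batch has $V(g)\geq N\epsilon^2$. It is thus visible for $g/\sqrt N$, which is admissible in \eqref{eq:Gamma}. Each piece ends before the next batch starts. Treating the last two batches separately, we get
\[
\Lambda(g)\leq2N\big(\Gamma+2\epsilon^2b_D^{-2}\big)\leq C\ell_D(\Gamma+r^2).
\]
By \eqref{eq:up1}, on an event of probability at least $1-\beta$, acceptance forces $d_b(\theta)^2\leq C\ell_D^2(r^2+\Gamma)$. Any $C_{\alpha,\beta}>C$ will do. \qed

\subsection{Proof of Theorem \ref{th:lower}}

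\subsubsection{A generic result}

Put $\delta_0=1-\alpha-\beta$. Let $\mathbb{Q}_0$ be a mixture of laws $\PP_{\theta^0,g}$ with $g\in\cG$, and let $\mathbb{Q}_1$ be the mixture of the $\PP_{\theta,b}$ under a prior $\Pi$ on $\cF$. Then
\begin{equation}
\mathrm{TV}(\mathbb{Q}_0,\mathbb{Q}_1)\leq\delta_0/4\ \text{ and }\ \Pi(d_b<\rho)\leq\delta_0/4\quad\Longrightarrow\quad\rho_\star\geq\rho.
\label{eq:reduction}
\end{equation}
Indeed, a blind $\alpha$-level test attaining $\rho$ would satisfy $1-\alpha-\delta_0/4\leq\mathbb{Q}_1(\Delta=0)\leq\beta+\delta_0/4$, which is impossible.

\begin{lemma}
\label{lem:lower}
Assume $\frac12\cE\subset\cF$. Let $g\in\cG$ satisfy $\|b^{-1}g\theta^0\|_a\leq1$, and let $I_1<\dots<I_{n+1}$ be disjoint finite intervals with $V_{I_j}(g)\geq\epsilon^2M^2>0$, where $n\geq1$. Let $L\geq\max(M^2,\log_2(4n/\delta_0))$ be an integer. If
\[
G:=\epsilon^2\sum_{j\leq n}b_{\min I_j}^{-2}\geq\frac{25}{\delta_0}\,\epsilon^2b_{\min I_n}^{-2},
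\]
then $\rho_\star^2\geq M^2G/(180L^4)$.
\end{lemma}

\begin{proof}
\emph{A cube of signals.} On each $I_j$, replace $g$ by $g_{\max I_j}+c_j(g-g_{\max I_j})$, with $c_j\in(0,1]$ chosen so that $V_{I_j}(g)=\epsilon^2M^2$. The new $g$ lies in $\cG$ and is not larger than the old one. The vectors $v_j=(g-\bar g_{I_j})\theta^0\one_{I_j}/(\epsilon M)$ are orthonormal. For $x\in[-M,M]^n$, define
\[
\mu_x=\frac16\Big(g\theta^0+\epsilon\sum_{j\leq n}(x_j-M)v_j\Big),\qquad\theta_x=b^{-1}\mu_x.
\]
The sequence $(ab)^{-2}$ is nondecreasing and $\epsilon^2M^2\leq\|g\theta^0\|_{I_{j+1}}^2$. Therefore $\epsilon^2M^2\|b^{-1}v_j\|_a^2\leq\|b^{-1}g\theta^0\one_{I_{j+1}}\|_a^2$. It follows that $\|\theta_x\|_a\leq(1+2)/6$, so $\theta_x\in\cF$.

On $I_j$ we have $6\mu_x=\big(\bar g_{I_j}+(x_j/M)(g-\bar g_{I_j})\big)\theta^0$. Hence $\mu_x\in\cG\theta^0$ when $x\in[0,M]^n$. Moreover $\langle\mu_x,v_j\rangle=\epsilon x_j/6$. For every $g'\in\cG$ we have $\langle g'\theta^0,v_j\rangle\geq0$, since two nonincreasing sequences have nonnegative covariance under any weights. With $x^-=\max(-x,0)$, this gives
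\begin{equation}
d_b(\theta_x)^2\geq\frac{\epsilon^2}{36}\sum_{j\leq n}b_{\min I_j}^{-2}(x_j^-)^2.
\label{eq:cube}
\end{equation}

\emph{Two priors.} Let $\mathsf{T}_L$ be the Chebyshev polynomial of degree $L$. The nodes $u_i=M\sin^2(i\pi/(2L))$, $0\leq i\leq L$, satisfy $\mathsf{T}_L(1-2u_i/M)=(-1)^i$. Put $u_*=-M/L^2$. Lagrange interpolation gives $P(u_*)=\sum_il_iP(u_i)$ for all polynomials $P$ of degree at most $L$, and $l_i$ has sign $(-1)^i$. Thus $\sum_il_i=1$ and $\sum_i|l_i|=\mathsf{T}_L(1+2/L^2)\leq\cosh2$. With $W=\sum_il_i^+\leq(1+\cosh2)/2<5/2$, the probability measures
\[
\pi_0=W^{-1}\sum_il_i^+\delta_{u_i},\qquad\pi_1=W^{-1}\Big(\delta_{u_*}+\sum_il_i^-\delta_{u_i}\Big)
\]
have the same moments up to order $L$. Let $\mathbb{Q}_0$ and $\mathbb{Q}_1$ be the laws of $\mu_x+\epsilon\xi$ when $x\sim\pi_0^{\otimes n}$ and $x\sim\pi_1^{\otimes n}$.

The statistics $\langle y,v_j\rangle/\epsilon\sim\mathcal{N}(x_j/6,1)$ are independent and sufficient. Expand their densities in Hermite polynomials and apply the Cauchy--Schwarz inequality. Using $M^2\leq L$ and $k!\geq(k/e)^k$, we get
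\[
\mathrm{TV}(\mathbb{Q}_0,\mathbb{Q}_1)\leq n\Big(\sum_{k>L}\frac{(M/6)^{2k}}{k!}\Big)^{1/2}\leq n\Big(\sum_{k>L}(e/36)^k\Big)^{1/2}\leq n2^{-L}\leq\frac{\delta_0}4.
\]
Under $\pi_1^{\otimes n}$, the variable $\epsilon^2\sum_jb_{\min I_j}^{-2}\one_{\{x_j=u_*\}}$ has mean at least $2G/5$ and variance at most $\delta_0G^2/100$. So it is at least $G/5$ with probability at least $1-\delta_0/4$. We conclude by \eqref{eq:cube} and \eqref{eq:reduction}.
\end{proof}

\subsubsection{End of the proof}

We first show that $\rho_\star\geq cr$. Choose $k$ with $r=\min(\rho_k,a_k)$, and let $\eta\in(0,1/2]$. Put $h_j=\eta r\,b_j^{-2}(\sum_{i\leq k}b_i^{-4})^{-1/2}$ for $j\leq k$, and $h_j=0$ otherwise. Let $\theta=\omega h$, where $\omega_1,\dots,\omega_{k-1}$ are independent uniform signs and $\omega_k$ is a fixed sign with $\omega_k\theta^0_k\leq0$. Then $\|\theta\|=\eta r$ and $\|\theta\|_a\leq\eta$. Take $\mathbb{Q}_0=\PP_{\theta^0,0}$. The second moment of $d\mathbb{Q}_1/d\mathbb{Q}_0$ is
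\[
e^{b_k^2h_k^2/\epsilon^2}\prod_{j<k}\cosh(b_j^2h_j^2/\epsilon^2)\leq e^{\eta^2+\eta^4/2}.
\]
So the total variation is at most $\delta_0/4$ when $\eta$ is a small constant. Next, $d_b(\theta)^2\geq\sum_jh_j^2\one_{\{\omega_j\theta^0_j\leq0\}}$. This sum is at least $h_k^2$. Its mean is at least $\|h\|^2/2$ and its variance is at most $h_k^2\|h\|^2/4$. With probability at least $1-\delta_0/4$, it is therefore at least
\[
\max\big(h_k^2,\ \|h\|^2/2-h_k\|h\|/\sqrt{\delta_0}\big)\geq\delta_0\|h\|^2/16.
\]
By \eqref{eq:reduction}, $\rho_\star\geq cr$.

If $\Gamma\leq(1+25/\delta_0)\epsilon^2b_D^{-2}$, then $\Gamma\leq Cr^2$ and we are done. Otherwise take $g$ and intervals achieving \eqref{eq:Gamma}, which exist because the sum takes finitely many values. Apply Lemma \ref{lem:lower} with $M=1$ and $L=\lceil\log_2(4D/\delta_0)\rceil$. Its hypothesis holds because $G\geq\Gamma-\epsilon^2b_D^{-2}$, and it gives $\rho_\star^2\geq c\,\ell_D^{-4}\Gamma$. \qed

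\subsection{Proof of Proposition \ref{prop:Gamma}}

The proposition follows from the next lemma with $m=D$.

\begin{lemma}
\label{lem:count}
Let Assumption A2 hold, let $\theta^0\in\ell^2$ and let $m\asymp D$. Uniformly over $g\in\cG_m$ with $\|b^{-1}g\theta^0\|_a\leq\lambda$, and over disjoint intervals $I_j\subset[1,m]$ that are visible for $g$,
\[
\epsilon^2\sum_jb_{\max I_j}^{-2}+\Lambda(g)\lesssim\lambda^3\big(\epsilon^{4(s+1)/(2s+2t+3)}+D^{-1/3}r^2\big).
\]
\end{lemma}

\begin{proof}
Pairing consecutive pieces shows that $\Lambda(g)$ is at most $\epsilon^2b_m^{-2}$ plus twice a sum of the first kind. So it suffices to bound that sum, and we may assume $\theta^0\neq0$. Let $k_0$ be the first index with $\theta^0_{k_0}\neq0$. Replacing $g$ by $\min(g,g_{k_0})$ does not change $g\theta^0$, so we may assume $g\lesssim\lambda$.

Let $K\leq m$ be a power of two. Cut $[K,2K)$ into the intervals on which $2^{l-1}<g\leq2^l$, for integers $l$ with $2^l\geq\epsilon/\|\theta^0\|$, and a remaining interval on which $g<\epsilon/\|\theta^0\|$. There are $O(\lambda)$ parts, and the last one contains no visible interval. Let $H$ be the part of level $l$, and suppose that it contains $n$ of the $I_j$. If $o_j$ is the oscillation of $g$ on $I_j$, then $\epsilon^2\leq\|\theta^0\|_{I_j}^2o_j^2$. By H\"older's inequality,
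\[
n\epsilon^{2/3}\leq\sum_{I_j\subset H}\|\theta^0\|_{I_j}^{2/3}o_j^{2/3}\leq\big(\|\theta^0\|_H^2\,4^l\big)^{1/3}\leq\big(4\|g\theta^0\|_H^2\big)^{1/3}\lesssim\big(\lambda^2K^{-2s-2t}\big)^{1/3}.
\]
In each part, at most one $I_j$ ends without being contained in it. Recall that $E_K=\epsilon^{-2}K^{-2s-2t}$, so $E_K\geq E_m\asymp m^{1/2}$. The number of $I_j$ ending in $[K,2K)$ is thus $O(\lambda^2\min(K,E_K^{1/3}))$, and
\[
\epsilon^2\sum_jb_{\max I_j}^{-2}\lesssim\lambda^3\max_{1\leq K\leq m}\epsilon^2K^{2t}\min(K,E_K^{1/3}).
\]
The last function of $K$ increases up to $K=\epsilon^{-2/(2s+2t+3)}$ and is a pure power afterwards. Its values at that point and at $K=m$ give the two terms of the bound.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}

We have
\[
\int_0^1x^{4t}(1-x^{2s})^2dx=\frac{8s^2}{(4t+1)(2s+4t+1)(4s+4t+1)}.
\]
Riemann sums and \eqref{eq:R} then give
\begin{equation}
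zv\sim\frac{4s}{4t+1}\,m^{-2s}=R_\epsilon^2-m^{-2s},\qquad\epsilon^2\max_kw_k=O(m^{-1/2}v).
\label{eq:v}
\end{equation}
In particular, $Q=\epsilon^2\sum_kw_k(\xi_k^2-1)$ satisfies $Q/v\to\mathcal{N}(0,1)$ in law. Also $\Lambda_w(g)\lesssim\Lambda(g)+\epsilon^2m_0^{2t+1}$, and $\epsilon^2m_0^{2t+1}\lesssim m^{-t}v$. Since $s<4t+1$, Lemma \ref{lem:count} and \eqref{eq:elbow} yield
\begin{equation}
\lambda\big(\Lambda(g)+\Lambda_w(g)\big)=o(v)\quad\text{uniformly over }g\in\cG_m\text{ with }\|b^{-1}g\theta^0\|_a\leq\lambda.
\label{eq:negl}
\end{equation}

\emph{Type I error.} Under $\PP_{\theta^0,\tilde b}$, take $g=\tilde b\one_{[1,m]}$. It satisfies \eqref{eq:energy} with probability at least $1-m^{-2}$. With $x=(g-\bar g)\theta^0$, we have $\sum w_kx_k^2\leq\Lambda_w(g)$ and
\[
T(g)=Q+\sum_kw_kx_k^2+2\epsilon\sum_kw_kx_k\xi_k\leq Q+2\Lambda_w(g)+\zeta^2\epsilon^2\max_kw_k
\]
for a standard Gaussian variable $\zeta$. So the rejection probability is at most $1-\Phi(z_{1-\alpha}+\eta)+o(1)$, uniformly in $\tilde b\in\cB$. This is below $\alpha$ for small $\epsilon$.

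\emph{Type II error.} Let $\theta\in\theta^0+\cE$ and $g\in\cG_m$. The product $\phi\bar g$ is again nonincreasing. By convexity of the square,
\begin{equation}
d_b(\theta)^2\leq\|\theta-b^{-1}\phi\bar g\theta^0\|^2\leq\sum_k\phi_kb_k^{-2}(\mu_k-\bar g_k\theta^0_k)^2+\sum_k(1-\phi_k)\theta_k^2.
\label{eq:taper}
\end{equation}
The last sum is at most $m^{-2s}(1+\|\theta^0\one_{(m_0,\infty)}\|_a)^2=(1+o(1))m^{-2s}$. Since $b$ is nonincreasing and $b_k\sim Bk^{-t}$, we have $\phi_kb_k^{-2}\leq(1+o(1))w_k$ uniformly in $k$. Suppose now that
\begin{equation}
d_b(\theta)^2\geq m^{-2s}+\frac{z+2\eta}{1-\eta}\,v.
\label{eq:sep}
\end{equation}
Then \eqref{eq:taper} gives $(1-\eta)\sum_kw_k(\mu_k-\bar g_k\theta^0_k)^2\geq(z+2\eta-o(1))v$ for all $g\in\cG_m$.

Fix $\delta>0$ and work on the event of Lemma \ref{lem:noise}. Since $\rho_m\asymp a_m$, part (ii) shows that, for small $\epsilon$, \eqref{eq:negl} applies to every $g$ satisfying \eqref{eq:energy}. For these $g$, part (iii) applied to each piece gives
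\[
T(g)-2\Lambda_w(g)\geq Q+(1-\eta)\sum_kw_k(\mu_k-\bar g_k\theta^0_k)^2-o(v)\geq Q+(z+2\eta-o(1))v.
\]
By \eqref{eq:test2}, acceptance forces $Q/v<-z_{1-\beta}-\eta+o(1)$. The Type II error probability is therefore at most $\Phi(-z_{1-\beta}-\eta)+2\delta+o(1)$, uniformly in $\theta$. This is below $\beta$ for small $\delta$ and $\epsilon$. By \eqref{eq:v}, the right side of \eqref{eq:sep} is eventually below $c^2R_\epsilon^2$ if $\eta$ is small. This proves the upper bound.

\emph{Lower bound.} Fix $\eta\in(0,1)$. Let $h_k^2$ be proportional to $k^{4t}(1-(k/m)^{2s})_+$, with $\|h\|_a^2=1-\eta$. Put $\nu_k=b_kh_k/\epsilon$. Riemann sums give
\[
\|h\|^2\sim(1-\eta)R_\epsilon^2,\qquad\frac12\sum_k\nu_k^4\to(1-\eta)^2z^2=:z_\eta'^{\,2},\qquad\max_k\nu_k^2=O(m^{-1/2}).
\]
Let $\theta=\theta^0+\omega h\in\cF$, with independent uniform signs $\omega_k$. This is the classical prior of \cite{ISS}. Under $\PP_{\theta^0,b}$, its log-likelihood ratio is $\sum_k(\ln\cosh(\nu_k\xi_k)-\nu_k^2/2)$. By Taylor expansion, this converges in law to $\mathcal{N}(-z_\eta'^{\,2}/2,z_\eta'^{\,2})$. By the Neyman--Pearson lemma, every $\alpha$-level test has average Type II error probability at least $\Phi(z_{1-\alpha}-(1-\eta)z)-o(1)$, and the limit exceeds $\beta$. It remains to show that $d_b(\theta)\geq(1-o(1))\|h\|$ with prior probability tending to one.

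For an interval $I\subset[1,m]$, let $\mathcal{V}_I$ be the span of $\theta^0\one_I$ and $b^{-1}\theta^0\one_I$. Apply Hoeffding's inequality to an orthonormal basis of each $\mathcal{V}_I$, and take a union bound. With probability $1-o(1)$, for all $I$, the projection of $\omega h$ on $\mathcal{V}_I$ has squared norm at most
\[
C\lambda\max_{k\in I}h_k^2\leq C\lambda\epsilon^2b_{\max I}^{-2}.
\]
On this event, let $g\in\cG_m$ satisfy $\|\theta-b^{-1}g\theta^0\|_{[1,m]}\leq\|h\|$. Then $\|b^{-1}g\theta^0\|_a\leq\|\theta\|_a+m^s\|h\|=O(1)$, so \eqref{eq:negl} applies. The restriction of $b^{-1}\bar g\theta^0-\theta^0$ to a piece $I$ lies in $\mathcal{V}_I$. Hence
\[
\|\theta-b^{-1}\bar g\theta^0\|_{[1,m]}^2\geq\|h\|^2-C\lambda\Lambda(g),\qquad\|b^{-1}(g-\bar g)\theta^0\|^2\leq\Lambda(g).
\]
So $\|\theta-b^{-1}g\theta^0\|_{[1,m]}\geq(1-o(1))\|h\|$ for all $g\in\cG_m$, which is the required bound on $d_b(\theta)$. Thus $\liminf\rho_\star^2/R_\epsilon^2\geq1-\eta$ for every $\eta$. \qed

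\subsection{Proof of Theorem \ref{th:exact}}
\label{s:proof-exact}

Put $K_0=(\epsilon^2\lambda)^{-1/(2\gamma+3)}$. The claim is that $\rho_\star^2\asymp r^2+\epsilon^2K_0^{2t+1}\lambda^{-3}$. Note that $D/K_0$ grows at least like a positive power of $1/\epsilon$.

\subsubsection{The lower bound}

Let $K=\lceil K_0\rceil$ and $g_k=cK^{u-\gamma}\min(1,(2-k/K)_+)$. Since $u\neq s+t$,
\[
\|b^{-1}g\theta^0\|_a^2\lesssim c^2K^{2(u-\gamma)}\sum_{k<2K}k^{2(s+t-u)-1}\lesssim c^2,
\]
so this norm is at most $1$ for a small constant $c$. Each pair $I=\{k,k+1\}\subset[K,2K]$ has $V_I(g)\asymp K^{-2\gamma-3}\asymp\epsilon^2\lambda$. Apply Lemma \ref{lem:lower} to $\lfloor K/2\rfloor$ disjoint pairs, with $M^2\asymp L\asymp\lambda$ and $G\asymp\epsilon^2K^{2t+1}$. It gives $\rho_\star^2\gtrsim\epsilon^2K_0^{2t+1}\lambda^{-3}$. Theorem \ref{th:lower} gives $\rho_\star\gtrsim r$.

\subsubsection{Cells and a pilot estimate}

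Let $\delta=\min(\alpha,\beta)/4$. We construct a randomized test whose two error probabilities are at most $2\delta$. Rejecting when its conditional rejection probability given $y$ exceeds $1/2$ then gives a non-randomized test with errors at most $4\delta$.

Let $f=\EE y/\theta^0$, so that $f\in\cG$ under $H_0$. With an independent copy $\xi'$ of $\xi$, put $Y=(y+\epsilon\xi')/\theta^0$ and $Y'=(y-\epsilon\xi')/\theta^0$. All the variables $Y_k$ and $Y'_k$ are independent and Gaussian, with mean $f_k$ and variance $2\epsilon^2/(\theta^0_k)^2$.

Define $n$ by $2^n\leq\epsilon^{-4/(4s+4t+1)}<2^{n+1}$. The \emph{block} $j$ is $J_j=[2^j,2^{j+1})$. Set
\[
\sigma_j=2\epsilon\max_{k<2^{j+2}}|\theta^0_k|^{-1}\asymp\epsilon\,2^{j(u+1/2)},\qquad\tau^2=\ln(2^{n+6}/\delta)\asymp\lambda,
\]
and fix $A\geq1$ with $\sigma_{j+1}\leq A\sigma_j$ for all $j$. For $i\geq0$ and $q\geq1$, the \emph{cell} $(i,q)$ is the interval $[q2^i,(q+1)2^i)$. It lies in a single block $j\geq i$. We write $f_{i,q}$ for the ordinary average of $f$ on it, and we define the contrasts
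\[
x_{i,q}(f)=f_{i,q}-f_{i,q+1},\qquad X_{i,q}(f)=2^{i/2}\sigma_j^{-1}x_{i,q}(f).
\]
The variable $X_{i,q}(Y)$ is Gaussian with mean $X_{i,q}(f)$ and a known variance $\varsigma_{i,q}^2\leq1$.

Let $\hat g$ be the element of $\cG_{2^{n+4}-1}$ of minimal norm such that
\[
|\hat g_{i,q}-Y'_{i,q}|\leq\tau\sigma_j2^{-i/2}\quad\text{for all cells }(i,q)\text{ in the blocks }j\leq n+3.
\]
If there is no such element, we reject. Let $\Omega$ be the event that $f$ satisfies the same inequalities. There are fewer than $2^{n+5}$ cells, so $\Omega$ has probability at least $1-\delta$. Under $H_0$, $\hat g$ exists on $\Omega$. From now on we condition on $Y'$ and assume that $\Omega$ holds and that $\hat g$ exists. Then, for all these cells,
\begin{equation}
|\hat g_{i,q}-f_{i,q}|\leq2\tau\sigma_j2^{-i/2}.
\label{eq:pilot}
\end{equation}

The next lemma bounds the distance to the null by the negative parts of the contrasts. Let $Z_{j,i}=\sum_q(X_{i,q}(f)^-)^2$, where the sum is over the cells $(i,q)$ in block $j$.

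\begin{lemma}
\label{lem:multiscale}
Let $\|\theta\|_a\leq2$ and $f=b\theta/\theta^0$. If \eqref{eq:pilot} holds for some $\hat g\in\cG$, then
\[
d_b(\theta)^2\lesssim r^2+\epsilon^2\sum_{j\leq n+2}2^{2jt}\Big(\sum_{i\leq j}\sqrt{Z_{j,i}}\Big)^2.
\]
\end{lemma}

\begin{proof}
For $k\in J_j$ with $j\leq n$, put $k_i=\lfloor k2^{-i}\rfloor$ and
\[
S(k)=\sum_{i=0}^j\ \sum_{q\geq1,\ |q-k_i|\leq3}x_{i,q}(f)^-,\qquad\Psi(k)=2S(k)+3\tau\sigma_{j+1}2^{-j/2}.
\]
We have $f_{0,k+1}\leq f_k+x_{0,k}^-$. The two halves of the cell $(i+1,k_{i+1}+1)$ are cells $(i,q)$ with $k_i+1\leq q\leq k_i+3$. Therefore
\[
f_{i+1,k_{i+1}+1}\leq f_{i,k_i+1}+x_{i,k_i+1}^-+x_{i,k_i+2}^-.
\]
By induction, and by the symmetric argument on the left of $k$,
\begin{equation}
f_{i,k_i+1}\leq f_k+S(k)\quad(i\leq j),\qquad f_{i,k_i-1}\geq f_k-S(k)\quad(i\leq j-1).
\label{eq:chain}
\end{equation}
The case $i=j$ and \eqref{eq:pilot} give $f_k+\Psi(k)\geq\hat g_{j,2}\geq0$.

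We claim that $f_l-\Psi(l)\leq f_k+\Psi(k)$ whenever $k<l<2^{n+1}$. Let $k\in J_j$ and $l\in J_{j'}$. Suppose first that $l_i-k_i\leq3$ for some $i\leq\min(j,j'-1)$, and take the smallest such $i$. If $i=0$, then $f_l\leq f_k+S(k)$. If $i\geq1$, then $l_i-k_i\in\{2,3\}$ by minimality. So $f_{i,l_i-1}\leq f_{i,k_i+1}+S(k)$, and \eqref{eq:chain} gives the claim.

In the remaining case, $l_i\geq5$ for $i=\min(j,j'-1)$, which forces $j'\geq j+2$. The cell $(j'-1,l_{j'-1}-1)$ then starts and ends no earlier than the cell $(j,2)$. By \eqref{eq:chain}, \eqref{eq:pilot} and the monotonicity of $\hat g$,
\[
f_l-\Psi(l)\leq\hat g_{j'-1,\,l_{j'-1}-1}\leq\hat g_{j,2}\leq f_k+\Psi(k).
\]

Now set $g_l=\min_{k\leq l}(f_k+\Psi(k))$ for $l<2^{n+1}$, and $g_l=0$ afterwards. Then $g\in\cG$, and $|g_l-f_l|\leq\Psi(l)$ for $l<2^{n+1}$. Hence
\[
d_b(\theta)^2\leq\sum_{k<2^{n+1}}(\theta^0_k/b_k)^2\Psi(k)^2+O(D^{-2s}).
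\]
On $J_j$ we have $(\theta^0_k/b_k)^2\sigma_j^2\asymp\epsilon^22^{2jt}$. So the second term of $\Psi$ contributes $O(\lambda\epsilon^2D^{2t})=O(r^2)$. For $k\in J_j$, the cells appearing in $S(k)$ lie in the blocks $j-3,\dots,j+2$, and a given cell $(i,q)$ appears for at most $7\cdot2^i$ values of $k$. The triangle inequality in $i$ gives
\[
\|S\|_{J_j}\lesssim\sigma_j\sum_{j-3\leq j'\leq j+2}\ \sum_{i\leq j'}\sqrt{Z_{j',i}},
\]
and the lemma follows.
\end{proof}

\subsubsection{The test and its error probabilities}

Consider a cell $(i,q)$ in a block $j\leq n+2$. By \eqref{eq:pilot}, $|X_{i,q}(f)-X_{i,q}(\hat g)|\leq4A\tau$. Call the cell \emph{active} if $X_{i,q}(\hat g)\leq4A\tau$. An inactive cell has $X_{i,q}(f)>0$, and an active cell has $|X_{i,q}(f)|\leq8A\tau$.

For $i<p<j$, let $c=\lfloor q2^{i-p}\rfloor\geq2$. Call the cell \emph{flat at level $p$} if
\begin{equation}
\hat g_{p,c-1}-\hat g_{p,c+2}\leq\tau\sigma_j2^{-p/2}.
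\label{eq:flat}
\end{equation}
Let $i+h$ be the largest level at which it is flat, with $h=0$ if there is none. Put $M=8A\tau2^{-h/2}$. The cells $(i,q)$ and $(i,q+1)$ lie between the cells $(p,c-1)$ and $(p,c+2)$. So under $H_0$ we have $x_{i,q}(f)\leq f_{p,c-1}-f_{p,c+2}$. With \eqref{eq:pilot} and \eqref{eq:flat}, this shows that
\begin{equation}
0\leq X_{i,q}(f)\leq M\quad\text{for every active cell, under }H_0.
\label{eq:range}
\end{equation}

Call the block $j$ \emph{low} if $2^j\leq K_1:=(2^nK_0)^{1/2}$, and \emph{high} otherwise. Let $\kappa\in(0,1]$ be a constant to be chosen. To each active cell we attach a degree
\[
L=\max\big(1,\lfloor\kappa\lambda/(1+h)\rfloor\big)\ \text{ in low blocks},\qquad L=1\ \text{ in high blocks},
\]
and the polynomial $P(x)=M^2L^{-4}\,\mathsf{T}_L(1-2x/M)^2$. We have $|\mathsf{T}_L|\leq1$ on $[-1,1]$ and $\mathsf{T}_L(1+x)\geq1+L^2x$ for $x\geq0$. Therefore
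\begin{equation}
P\leq M^2L^{-4}\ \text{ on }[0,M],\qquad P(x)\geq(x^-)^2\ \text{ on }\mathbb{R}.
\label{eq:P}
\end{equation}

Write $X=X_{i,q}(f)$ and $\varsigma=\varsigma_{i,q}$, and let $\zeta,\zeta'$ be independent standard Gaussian variables. The law of $\zeta+\mathrm{i}\zeta'$ is rotation invariant, so all its moments of positive integer order vanish. Hence the real statistic $\hat P=\EE_{\zeta'}P(X_{i,q}(Y)+\mathrm{i}\varsigma\zeta')$ is unbiased for $P(X)$.

If $L=1$, then $\hat P=(M-2X_{i,q}(Y))^2-4\varsigma^2$, whose variance is at most $16P(X)+32$. If $L\geq2$, then $(1+h)L\leq\kappa\lambda$. We use the bound $|\mathsf{T}_L(x)|\leq(1+2|x|)^L$ on $\mathbb{C}$, the bound $(\EE\zeta^{4L})^{1/(4L)}\leq2\sqrt L\lesssim\tau$, and the inequalities of Jensen and Minkowski. They give
\[
\EE\hat P^2\leq\EE|P(X+\varsigma\zeta+\mathrm{i}\varsigma\zeta')|^2\leq M^4\Big(3+\frac{4(8A\tau+4\sqrt L)}{M}\Big)^{4L}\leq M^4(C2^{h/2})^{4L}\lesssim\lambda^2\epsilon^{-2C_1\kappa},
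\]
where $C_1$ does not depend on $\kappa$.

Define $T_{j,i}=\sum\hat P$ and $U_{j,i}=\sum M^2L^{-4}$, both sums being over the active cells $(i,q)$ in block $j$. Put $\nu_j=\lambda\epsilon^{-C_1\kappa}$ in low blocks and $\nu_j=1$ in high blocks. Terms of $T_{j,i}$ whose indices $q$ differ by at least two are independent. So, conditionally on $Y'$,
\[
\mathrm{Var}\,T_{j,i}\lesssim\EE T_{j,i}+\nu_j^22^{j-i}.
\]
Apply Chebyshev's inequality with failure probability $\delta/(4(1+i)^2(n+3-j)^2)$ for the pair $(j,i)$. With conditional probability at least $1-\delta$, for all $i\leq j\leq n+2$,
\begin{equation}
|T_{j,i}-\EE T_{j,i}|\leq\tfrac12\EE T_{j,i}+F_{j,i},\qquad F_{j,i}:=C_2\,\nu_j2^{(j-i)/2}(1+i)^2(n+3-j)^2.
\label{eq:dev}
\end{equation}
The constants $C_1$ and $C_2$ do not depend on $f$ or $b$.

The test rejects if $\hat g$ does not exist, or if $T_{j,i}>\frac32U_{j,i}+F_{j,i}$ for some $i\leq j\leq n+2$. Under $H_0$, \eqref{eq:range} and \eqref{eq:P} give $\EE T_{j,i}\leq U_{j,i}$. So the Type I error probability is at most $2\delta$ for all $\tilde b\in\cB$. Under $\PP_{\theta,b}$, \eqref{eq:P} gives $Z_{j,i}\leq\EE T_{j,i}$. So, outside an event of probability $2\delta$, acceptance implies \eqref{eq:pilot} and
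\begin{equation}
Z_{j,i}\leq3U_{j,i}+4F_{j,i}\quad\text{for all }i\leq j\leq n+2.
\label{eq:Z}
\end{equation}

\subsubsection{End of the proof}

Let $\theta\in\cF$. We insert \eqref{eq:Z} in Lemma \ref{lem:multiscale}. The terms $F_{j,i}$ contribute at most a constant times
\[
\epsilon^2\sum_{j\leq n+2}\nu_j(n+3-j)^22^{j(2t+1/2)}\lesssim\epsilon^2D^{2t+1/2}+\lambda^3\epsilon^{2-C_1\kappa}K_1^{2t+1/2}.
\]
This is $O(r^2)$ for small $\kappa$, because $D/K_1$ grows like a power of $1/\epsilon$. We fix such a $\kappa$.

To bound the $U_{j,i}$, we first bound $\hat g$. Since $\|\theta\|_a\leq2$, we have $|f_{j,1}|\lesssim2^{j(u-s-t)}$. Since $\tau\epsilon D^{s+t}\asymp\tau D^{-1/4}\to0$, \eqref{eq:pilot} gives the same bound for $\hat g_{j,1}$. By monotonicity, for $j\geq2$ and $k\geq2^{j-1}$,
\[
\hat g_k\leq G_j:=\min(\hat g_{0,1},\hat g_{j-2,1})\lesssim2^{j(u-\gamma)}.
\]
For fixed $p$ and $j$, the left sides of \eqref{eq:flat} sum over $c$ to at most $3G_j$. So the number of values of $c$ for which \eqref{eq:flat} fails is at most
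\[
\frac{3G_j2^{p/2}}{\tau\sigma_j}\lesssim2^{j+p/2}(K_0/2^j)^{\gamma+3/2}.
\]
Block $j$ contains $2^{j-i}$ cells of level $i$, and such a cell with $i+h=p\leq j-2$ is not flat at level $p+1$. Put $H_j=\max(1,2^j/K_0)^{(2\gamma+3)/3}$. For every $p\in[i,j]$, the number of these cells with $i+h=p$ is therefore $O(2^{p-i}N_{j,p})$, where
\[
N_{j,p}=1+2^j\min\big(2^{-p},\,2^{p/2}H_j^{-3/2}\big).
\]
Each active one has $M^2L^{-4}\lesssim c_j2^{i-p}(1+p)^4$, where $c_j=\lambda^{-3}$ in low blocks and $c_j=\lambda$ in high blocks. Thus $U_{j,i}\lesssim c_j\sum_{p=i}^j(1+p)^4N_{j,p}$. The minimum in $N_{j,p}$ is at most $1/H_j$ and decays geometrically on both sides of $2^p=H_j$. Consequently,
\[
\Big(\sum_{i\leq j}\sqrt{U_{j,i}}\Big)^2\lesssim c_j\Big(\sum_{p\leq j}(1+p)^3\sqrt{N_{j,p}}\Big)^2\lesssim\lambda^9+c_j\,\frac{2^j\ln^6(eH_j)}{H_j}.
\]
In Lemma \ref{lem:multiscale}, the term $\lambda^9$ contributes $O(\lambda^9\epsilon^2D^{2t})=O(r^2)$. It remains to bound
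\[
\Sigma=\epsilon^2\sum_{j\leq n+2}c_j\,2^{j(2t+1)}H_j^{-1}\ln^6(eH_j).
\]

If $\gamma>3t$, then $2^{j(2t+1)}/H_j$ increases geometrically up to $2^j=K_0$ and decreases geometrically afterwards. The extra factor $\lambda^4$ in high blocks is absorbed, since $K_1/K_0$ grows like a power of $1/\epsilon$. Hence $\Sigma\lesssim\epsilon^2K_0^{2t+1}\lambda^{-3}$.

If $\gamma\leq3t$, then $2^{j(2t+1)}/H_j$ is nondecreasing in $j$. Also $2^n/H_n\lesssim(\epsilon^{-2}D^{-2\gamma})^{1/3}\lesssim D^{1/6}$. Hence $\Sigma\lesssim\lambda^8\epsilon^2D^{2t+1/6}\lesssim r^2$.

In both cases, outside an event of probability $2\delta$, acceptance forces $d_b(\theta)^2\lesssim r^2+\epsilon^2K_0^{2t+1}\lambda^{-3}$. This is the required upper bound. \qed

\end{document}
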